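# SoS-IEP: Minimax Contamination Bias in Polynomial Time for Every Linear Density-Ratio Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $\varepsilon$ of the unlabeled target sample is contaminated, no importance weights can guarantee a reweighting bias below $\varepsilon$. Convex divergence-based estimators, including KLIEP and HellingerIEP, can have bias of order $\sqrt{\varepsilon}$, and the general-purpose estimators with bias of order $\varepsilon$ use exponential search. We introduce SoS-IEP, which calibrates the weights against squares of polynomials in the ratio of a model element to the weights themselves. For every fixed $\varepsilon>0$, it attains the minimax bias $\varepsilon$, with leading constant one, in polynomial time. The clean ratio need only be bounded and lie in a known $M$-dimensional linear space. The features, the source distribution, and the contaminating distribution are arbitrary. For every odd $k\ge3$, the procedure also attains the minimax Rényi bias $\log\frac1{1-\varepsilon}$ of order $k$ from $\widetilde O(M^{(k-1)/2})$ target observations, and we prove that this power of $M$ is necessary for all estimators. The running time for total variation has exponent $O(\varepsilon^{-1/2})$, and a statistical-query lower bound gives exponent $\Omega(\varepsilon^{-2/5})$.

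## 1 Introduction

Importance weighting transfers a predictor from a labeled source population to a target population for which only covariates are recorded. Those records are often less carefully curated than the source data. A hospital's intake database, for instance, may contain default entries, duplicates, and patients from an unrelated service. Such records distort the fitted weights, and therefore every risk estimate computed from them.

Let $P_S$ and $P_T$ be the source and clean target covariate distributions on $\mathcal X$, with expectations $\mathbb E_S$ and $\mathbb E_T$, and let $r=\mathrm dP_T/\mathrm dP_S$. Following Huber (1964), suppose that the target sample is drawn from

$$P_\varepsilon=(1-\varepsilon)P_T+\varepsilon Q, \tag{1}$$

where $\varepsilon\in[0,1)$ and $Q$ are unknown. A weight function $\widehat w$ defines the reweighted source law $\mathrm d\widehat P=\widehat w\,\mathrm dP_S/\mathbb E_S\widehat w$. We assess it by

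$$\mathrm{TV}(P_T,\widehat P)=\sup_A|P_T(A)-\widehat P(A)|,\qquad D_k(P_T\|\widehat P)=\frac1{k-1}\log\mathbb E_T\Big[\Big(\frac{\mathrm dP_T}{\mathrm d\widehat P}\Big)^{k-1}\Big].$$

Total variation is the largest bias of a reweighted risk over losses in $[0,1]$. The Rényi divergence $D_k$ controls multiplicative underestimation of small risks.

KLIEP (Sugiyama et al., 2007) and uLSIF (Kanamori et al., 2009) fit $r$ by minimizing a divergence over a kernel model. HellingerIEP (Anonymous, 2026), the starting point of this work, uses a variational Hellinger criterion in order to obtain stability from a tractable procedure without trimming. Its sensitivity analysis is infinitesimal, and finite-contamination and target-risk guarantees are left open. Other robust ratio estimators require a trimming proportion (Liu et al., 2017), or a weight function that is small on the outliers when contamination is heavy (Nagumo & Fujisawa, 2024; 2025).

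The problem contains robust estimation of a mixture of $M$ known distributions. Optimal clean-data rates for arbitrary components are known (Compton et al., 2026). Under contamination, maximum likelihood has squared Hellinger error $O(\varepsilon)$ (Baraud & Birgé, 2018; Lecestre, 2025), which gives $O(\sqrt\varepsilon)$ in total variation. This is the closest earlier guarantee that we know for a polynomial-time method with no conditions on the components. Minimum-distance estimation gives $3\varepsilon$ (Yatracos, 1985), and recent hypothesis-selection algorithms give $2\varepsilon$ (Kale et al., 2026; Aamand et al., 2026). These methods must be run on a cover whose size is exponential in $M$. Efficient estimators that improve on $\sqrt\varepsilon$ in other problems use Gaussian structure (Diakonikolas et al., 2018; Liu & Moitra, 2021) or certifiable moment bounds (Hopkins & Li, 2018; Kothari et al., 2018). A general kernel dictionary has neither.

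This paper makes three contributions. First, we show that at every fixed contamination level the exact minimax bias is attainable in polynomial time, for every finite-dimensional linear model of bounded ratios. This yields finite-contamination target-risk bounds and, to our knowledge, the first such algorithm for mixtures of arbitrary known components. Second, we determine up to logarithms the target sample size needed for Rényi guarantees of every odd order. Third, we show that the degree of the polynomial must grow as $\varepsilon\to0$ for all statistical-query procedures.

## 2 Sum-of-Squares Importance Estimation Procedure

Let $\phi:\mathcal X\to\mathbb R^M$ be a known measurable feature map, and let $\mathcal V=\{\beta^\top\phi:\beta\in\mathbb R^M\}$. Fix an odd order $k=2j+1\ge3$, and write

$$\alpha=1-\varepsilon,\qquad v=\alpha r,\qquad \varepsilon_k=\frac1{1+(k-2)^2}.$$

Contamination can only add mass, so $\mathbb E_S[vg]\le\mathbb E_{P_\varepsilon}[g]$ for every $g\ge0$. The same observation underlies mixture-proportion estimation (Blanchard et al., 2010). We look for weights $w>0$ with $\mathbb E_Sw=1$ such that

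$$\mathbb E_{P_\varepsilon}\big[p(f/w)^2\big]\le\mathbb E_S\big[w\,p(f/w)^2\big]\quad\text{for all }f\in\mathcal V\text{ and all polynomials }p\text{ of degree at most }j. \tag{2}$$

If $r\in\mathcal V$, taking $f=v$ gives $\mathbb E_S[(v-w)p(v/w)^2]\le0$. The next result turns this inequality into a bias bound.

**Proposition 2.1.** *There is a polynomial $p_k$ of degree $j$, whose coefficients have absolute values summing to at most $3^{2j}$, with the following properties. For all numbers $r\ge0$ and $w>0$, with $v=(1-\varepsilon)r$,*

$$(r-w)_+\le\varepsilon r+(v-w)\,p_k(v/w)^2\qquad\text{if }\varepsilon\ge\varepsilon_k, \tag{3}$$

$$v-w+\frac{k^2}{6w}(v-w)_+^2\le(v-w)\,p_k(v/w)^2\qquad\text{for every }\varepsilon. \tag{4}$$

Appendix A contains the proof. Integrating (3) shows that any solution of (2) has total variation bias at most $\varepsilon$. No moment condition is needed. Large values of $v/w$ only make (3) easier to satisfy, and small values are confined to $[0,1]$ because $r\ge0$.

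Condition (2) is nonlinear in $w$ and involves infinitely many tests. For fixed $w$, however, it follows from a single matrix inequality. We solve that inequality approximately, and on average over a sequence of weight functions. Fix an integer bound $B\ge2$ on $r$, an accuracy $\eta\in(0,1/16]$, and an integer $n$. Put $m=Bn$.

**Calibration routine.** The inputs are a measurable floor $\underline w:\mathcal X\to(0,B]$ and positive semidefinite $N\times N$ matrices $H(x,w)$. These matrices are measurable in $x$, continuous in $w\in[\underline w(x),B]$, and of operator norm at most $R$, where $R\ge1$. Set $\lambda=\eta/R$. For $t=1,\dots,m$:

1. Put $A_t=N^{-1}\exp\big(\lambda\sum_{i<t}G_i\big)$.
2. Let $w_t(x)$ be the smallest $w\in[\underline w(x),B]$ with $\operatorname{tr}(A_tH(x,w))\le1$, or $B$ if there is none. Put
$$H_t(x)=\frac{H(x,w_t(x))}{\max\{1,\operatorname{tr}(A_tH(x,w_t(x)))\}}.$$
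3. Take a fresh source point $X_t^S$ and an independent $\xi_t\sim\mathrm{Bernoulli}(1/B)$. If $\xi_t=1$, also take a fresh target point $X_t^T$. Put
$$G_t=\xi_tH_t(X_t^T)-B^{-1}w_t(X_t^S)H_t(X_t^S).$$

The output is $\bar w=m^{-1}\sum_tw_t$.

**SoS-IEP.** Start from $w^{(0)}\equiv1$ and perform $L=1+\lceil\log_2\log_2B\rceil$ stages. In stage $l$, use $m$ fresh source points $X_i$ to form

$$\widehat\Sigma=\frac1m\sum_{i=1}^m\frac{\phi(X_i)\phi(X_i)^\top}{w^{(l-1)}(X_i)},\qquad u(x)=(\widehat\Sigma^+)^{1/2}\phi(x),$$

where $+$ denotes the pseudoinverse. Let $\sigma(x)=\|u(x)\|$ if $\phi(x)$ lies in the range of $\widehat\Sigma$, and $\sigma(x)=\infty$ otherwise. Define

$$\underline w(x)=\min\Big\{B,\ \frac\eta4\Big(1+\frac{\sigma(x)}{\sqrt M}\Big)\Big\},\qquad\Psi(x,w)=\big(1,\ u(x)/w\big)^{\otimes j}.$$

Take $H=\Psi\Psi^\top$ where $\underline w<B$, and $H=0$ elsewhere. Since $\|u\|/w\le4\sqrt M/\eta$ in the first case, we may use

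$$N=(M+1)^j,\qquad R=(17M/\eta^2)^j.$$

Let $w^{(l)}$ be the output of the calibration routine, and return $\widehat w=w^{(L)}$. If more than $2Ln$ target points are requested in total, return $\widehat w\equiv1$ instead. The procedure does not use $\varepsilon$, and its output need not belong to $\mathcal V$.

Several ingredients are borrowed. Step 1 is the matrix exponentiated gradient update (Tsuda et al., 2005), and the pointwise choice in Step 2 follows the idea of defensive forecasting (Vovk et al., 2005). Repeated whitening is modeled on the Lewis-weight iteration (Cohen & Peng, 2015). Fitting weights by matching test functions appears in kernel mean matching (Huang et al., 2006) and multicalibration (Gopalan et al., 2022). The polynomial $p_k^2$ is a modified Fejér kernel, and the resolution of order $k^{-2}$ that squares achieve at an endpoint is familiar in polynomial optimization (de Klerk & Laurent, 2020).

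### 2.1 Connection to Divergence Minimization

The optimality condition for KLIEP over a cone of nonnegative functions is $\mathbb E_{P_\varepsilon}[f/w]\le\mathbb E_S[f]$ for every $f$ in the cone. This is (2) with the linear test $y$ in place of $p(y)^2$. Changing the divergence reweights these first-order conditions but does not add higher-order ones. The classical leverage effect shows why this matters.

**Remark 2.1** (Square-root bias)**.** Let $P_S$ be uniform on $\{-\delta,\delta\}$ for small $\delta>0$. Use the dictionary $\{1+x,1-x\}$, and let $Q$ be the point mass at $-1$. Take $r=1+x$ for KLIEP and uLSIF, and $r\propto(1+x)^2$ for HellingerIEP. Choose $\varepsilon$ so that $(1-\varepsilon)\mathbb E_TX=\varepsilon$, which gives $\varepsilon\asymp\delta^2$. Both dictionary elements then have the same mean under $P_\varepsilon$ and $P_S$. Hence $w\equiv1$ minimizes each unregularized population criterion, and its bias is of order $\delta\asymp\sqrt\varepsilon$.

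## 3 Theoretical Results

**Assumption 3.1.** *The clean ratio satisfies $r\in\mathcal V$ and $r\le B$, $P_S$-almost surely.*

**Assumption 3.2.** *The two samples are independent, and are i.i.d. from $P_S$ and $P_\varepsilon$, respectively.*

Assumption 3.1 covers kernel expansions with coefficients of either sign. It also covers the squared expansions used by HellingerIEP: with $M_0$ centers, take the $M=M_0(M_0+1)/2$ pairwise products of kernels as features. The features need not be bounded or well conditioned, and $Q$ may be singular with respect to $P_S$.

**Theorem 3.1** (Minimax bias in polynomial time)**.** *Suppose Assumptions 3.1–3.2 hold and*

$$n\ge\frac1\eta\Big(\frac{17M}{\eta^4}\Big)^{j}\log\big((M+1)^j(n+1)\big). \tag{5}$$

*Then SoS-IEP uses at most $2Ln$ target and $2LBn$ source observations. For every $\varepsilon\in[0,1)$ and every $Q$,*

$$\mathbb E\,\mathrm{TV}(P_T,\widehat P)\le\max\{\varepsilon,\varepsilon_k\}+26\eta, \tag{6}$$

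$$\mathbb E\,\mathrm{TV}(P_T,\widehat P)\le\varepsilon+\frac{\sqrt{6\varepsilon}}k+10\sqrt\eta, \tag{7}$$

$$\mathbb E\,D_k(P_T\|\widehat P)\le\log\frac1{1-\varepsilon}+12\eta. \tag{8}$$

*The weights can be fitted, and evaluated at any point, in $\mathrm{poly}(B,(M/\eta)^k)$ operations.*

Here an operation is a real arithmetic step, an evaluation of $\phi$ or of the exponential function, a symmetric eigendecomposition, or a root extraction for a univariate polynomial. The proof is in Appendix B.

Since $\varepsilon_5=0.1$, the order $k=5$ already gives bias $\varepsilon$ at all the contamination levels $0.1,\dots,0.5$ considered by Anonymous (2026). Below $\varepsilon_k$, bound (7) applies, and it shows in particular that the estimator is consistent on clean data. The leading terms $\varepsilon$ and $\log\frac1{1-\varepsilon}$ cannot be lowered.

**Proposition 3.1** (The minimax bias)**.** *Let $\varepsilon\in(0,1)$ and $B\ge1/(1-\varepsilon)$. For every $M$, there are a source distribution and a dictionary of size $M$ for which every estimator, at all sample sizes, satisfies*

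$$\sup_{r,Q}\mathbb E\,\mathrm{TV}(P_T,\widehat P)\ge\varepsilon-\frac1M,\qquad\sup_{r,Q}\mathbb E\,D_k(P_T\|\widehat P)\ge\log\frac1{1-\varepsilon+1/M}.$$

This is a standard nonidentifiability argument, included in Appendix C.

We next record two consequences. Under covariate shift, for a loss $\ell$ with values in $[0,1]$, let $R_T(h)$ be the clean target risk of a predictor $h$. Let $R_{\widehat w}(h)=\mathbb E_S[\widehat w(X)\ell(h(X),Y)]/\mathbb E_S\widehat w$ be its weighted source risk.

**Corollary 3.1** (Target risk)**.** *Under the conditions of Theorem 3.1, with suprema over all measurable predictors,*

$$\mathbb E\sup_h|R_T(h)-R_{\widehat w}(h)|\le\max\{\varepsilon,\varepsilon_k\}+26\eta,$$

$$\mathbb E\sup_{h:R_T(h)>0}\log\frac{R_T(h)^{k/(k-1)}}{R_{\widehat w}(h)}\le\log\frac1{1-\varepsilon}+12\eta.$$

The first bound follows from (6), applied to the conditional expected loss given $X$. The second follows from (8) and Hölder's inequality in the form $R_T(h)\le(e^{D_k}R_{\widehat w}(h))^{1-1/k}$ (Mansour et al., 2009).

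**Corollary 3.2** (Mixtures of known components)**.** *Fix $\varepsilon_0,\delta\in(0,1)$. Let $P_1,\dots,P_M$, with $M\ge2$, be any distributions that can be sampled and whose densities can be evaluated. Suppose that $P_T$ is a mixture of them and is observed through (1), with unknown $\varepsilon\ge\varepsilon_0$. Then $P_T$ can be estimated with expected total variation error at most $\varepsilon+\delta$ in time $(M/\delta)^{O(1/\sqrt{\varepsilon_0})}$.*

To see this, apply (6) with $P_S=M^{-1}\sum_iP_i$, $\phi_i=\mathrm dP_i/\mathrm dP_S$, $B=M$, $\eta=\delta/26$, and the smallest odd $k\ge3$ with $\varepsilon_k\le\varepsilon_0$.

## 4 Lower Bounds

**Target Sample Size.** For fixed $k$ and $\eta$, Theorem 3.1 uses $O(LM^{(k-1)/2}\log M)$ target observations, although the model has only $M$ parameters. This power of $M$ is necessary for (8), even with unlimited computation.

**Theorem 4.1** (Sample size for Rényi guarantees)**.** *Let $k\ge3$ be an integer, $\varepsilon\in(0,1)$, and $M=q^2$ for a prime $q\ge k$. Let $1\le n_T\le M^{(k-1)/2}$. There are a known source distribution and a positive dictionary of size $M$ such that every estimator using $n_T$ target observations satisfies*

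$$\sup_{r,Q}\mathbb E\,D_k(P_T\|\widehat P)\ge\frac1{2(k-1)}\log\left[\Big(\frac{\varepsilon}{2(k-1)}\Big)^k\frac{M^{(k-1)/2}}{n_T+M^{(k-2)/2}}\right].$$

*The supremum may be restricted to convex combinations $r$ of the dictionary with $r\le\sqrt M$.*

The proof is in Appendix D. Fix an odd $k$ and any $\varepsilon>0$. The minimax Rényi risk diverges when $n_T=o(M^{(k-1)/2})$, and it is arbitrarily close to its optimal value at $n_T=\widetilde O(M^{(k-1)/2})$. This quantifies the conflict between stability and adaptation suggested by Anonymous (2026). In the construction, the clean target has a rare point of large ratio, and contamination erases all information about its location from the other observations.

**Remark 4.1** (Clean data)**.** The unbounded growth of the exponent with $k$ is caused by contamination. Suppose that $\varepsilon=0$ and $P_S$ is known, and let $\widehat r=\widehat w/\mathbb E_S\widehat w$ be the output for $k=3$. Let $\mathbf e$ list an orthonormal basis, for the inner product $\mathbb E_S[fg/\widehat r]$, of the span of $\widehat r$ and the bounded elements of $\mathcal V$. Cauchy–Schwarz gives

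$$|r-\widehat r|\le\sqrt{\exp(D_2)-1}\,\|\mathbf e\|,\qquad\mathbb E_S\|\mathbf e\|\le\sqrt{M+1},$$

where $D_2=D_2(P_T\|\widehat P)\le D_3(P_T\|\widehat P)$. For $a\in(0,1]$, the weights $\widehat r+a\|\mathbf e\|$ therefore have Rényi error at most $a\sqrt{M+1}+D_2/(2a^2)$ at every order. Taking $a\asymp M^{-1/2}$ and $\eta\asymp1/M$ shows that $\widetilde O(M^6)$ clean observations control all orders at once.

**Computation.** A statistical-query estimator (Kearns, 1998) accesses $P_\varepsilon$ by adaptively choosing functions $g:\mathcal X\to[-1,1]$. For each one, it receives $\mathbb E_{P_\varepsilon}g$ up to an adversarial error of at most $\tau$. It may be randomized and may perform unlimited computation between queries.

**Theorem 4.2** (The exponent must grow)**.** *Let $K\ge8$ be a multiple of four, and let $0<\varepsilon\le K^{-5/2}/4$. For infinitely many $M$, there are a known source distribution and a nonnegative dictionary of size $M$ with the following property. Suppose that a statistical-query estimator makes at most $N_q$ queries and guarantees*

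$$\mathbb E\,\mathrm{TV}(P_T,\widehat P)<\varepsilon\,(1+K^{-3/2})$$

*for every $Q$ and every ratio $r\le2$ that is a nonnegative combination of the dictionary. Then $N_q/\tau^2\ge c_KM^{K/2-1}$, where $c_K>0$ depends only on $K$.*

The proof, in Appendix E, combines the parity method of Blum et al. (1994) with moment matching, as used in robust estimation by Diakonikolas et al. (2017). Taking $K\asymp\varepsilon^{-2/5}$ shows that reaching the minimax bias has statistical-query complexity $M^{\Omega(\varepsilon^{-2/5})}$. On the same family, $O_{K,\varepsilon}(\log M)$ observations suffice without the restriction to statistical queries (Remark E.1).

## 5 Discussion and Conclusion

For linear density-ratio models, optimal stability under a fixed level of target contamination is compatible with polynomial-time computation. The guarantee comes from testing the weights against higher-order nonnegative functions of the unknown ratio. It requires no description of the outliers and no regularity of the source distribution.

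Some questions remain open. The optimal exponent for total variation is not determined, since our upper bound is of order $\varepsilon^{-1/2}$ and our statistical-query lower bound is of order $\varepsilon^{-2/5}$. Theorem 4.2 also does not exclude bias $C\varepsilon$, for a constant $C>1$, with an exponent independent of $\varepsilon$. Our analysis assumes a clean source and a correctly specified ratio model, and it does not allow an adversary to delete target observations. Finally, the dependence on $\eta$ in (5) has not been optimized, and we make no claim about performance at practical sample sizes.

## A Proof of Proposition 2.1

*Proof.* Put $\kappa=k-2$, and let $U_{\kappa-1}$ be the Chebyshev polynomial of the second kind. It is even, so

$$p_k(y)=\frac y\kappa\,U_{\kappa-1}(\sqrt y)$$

is a polynomial of degree $j$. All its roots lie in $[0,1)$, and

$$p_k(\cos^2\theta)=\cos^2\theta\,\frac{\sin\kappa\theta}{\kappa\sin\theta}.$$

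This identity gives

$$p_k(y)^2\le1,\qquad(1-y)\,p_k(y)^2\le y/\kappa^2\qquad(0\le y\le1). \tag{9}$$

Expanding it at $\theta=0$ gives $p_k(1)=1$ and $p_k'(1)=1+(\kappa^2-1)/6$. The polynomial $p_k^2$ is convex to the right of its roots, and $k^2\le2\kappa^2+8$. Hence

$$p_k(y)^2\ge1+\frac{\kappa^2+5}3(y-1)\ge1+\frac{k^2}6(y-1)\qquad(y\ge1). \tag{10}$$

Set $y=v/w$. Inequality (4) follows from (10) when $y\ge1$, and from the first part of (9) when $y\le1$.

Inequalities (9) and (10) also give $(y-1)p_k(y)^2\ge\max\{y-1,-y/\kappa^2\}$ for all $y\ge0$. The condition $\varepsilon\ge\varepsilon_k$ is equivalent to $\varepsilon/\alpha\ge1/\kappa^2$. Under this condition,

$$(r-w)_+=\varepsilon r+w\max\{y-1,-\varepsilon y/\alpha\}\le\varepsilon r+w(y-1)p_k(y)^2,$$

which is (3).

Since the roots are nonnegative, the coefficients of $p_k$ alternate in sign. Their absolute values therefore sum to $|p_k(-1)|=|U_{\kappa-1}(\mathrm i)|/\kappa$. The recurrence $U_{a+1}(z)=2zU_a(z)-U_{a-1}(z)$ gives $|U_a(\mathrm i)|\le3^a$, which proves the coefficient bound. □

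## B Proof of Theorem 3.1

We analyze the calibration routine, then the whitening step, and then their iteration. Until the last step of the proof, we give the procedure an unlimited supply of target observations. Write $s=2j=k-1$. Condition (5) implies

$$n\ge R/\eta^2,\qquad n\ge8M/\eta,\qquad\frac{R\log(N(n+1))}{\eta n}\le\eta^s. \tag{11}$$

### B.1 Proofs of the Auxiliary Lemmas

**Lemma B.1.** *Run the calibration routine with fixed inputs and $n\ge R/\eta^2$. Then*

$$\mathbb E(\mathbb E_S\bar w-1)_+\le8\eta+\mathbb E_S\underline w. \tag{12}$$

*Moreover, for every fixed positive semidefinite matrix $C$,*

$$\frac1m\sum_{t=1}^m\mathbb E\,\mathbb E_S\big[(v-w_t)\operatorname{tr}\big(CH(\cdot,w_t)\big)\big]\le\frac{R\log(N(n+1))}{\eta n}\operatorname{tr}C. \tag{13}$$

*Proof.* By construction, $\operatorname{tr}(A_tH_t(x))\le1$ for every $x$. Equality holds whenever $w_t(x)>\underline w(x)$. This follows from continuity if an admissible $w$ exists in Step 2, and from the rescaling otherwise. Put $w_t^\circ=w_t\mathbf 1\{w_t>\underline w\}$.

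Write $G_t=G_t^+-G_t^-$, where $G_t^+$ and $G_t^-$ are the target and source terms. Both are positive semidefinite with norm at most $R$. Thus $\|\lambda G_t\|\le\eta$, and

$$G_t^2\preceq2(G_t^+)^2+2(G_t^-)^2\preceq2R(G_t^++G_t^-).$$

Let $\Phi_t=\operatorname{tr}A_t$, defined also for $t=m+1$. We use the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, and the bound $e^a\le1+a+a^2$ for $|a|\le1$. They give

$$\Phi_{t+1}\le\Phi_t+\lambda(1+2\eta)\operatorname{tr}(A_tG_t^+)-\lambda(1-2\eta)\operatorname{tr}(A_tG_t^-)\le\Phi_t+\lambda Y_t,$$

where $Y_t=(1+2\eta)\xi_t-(1-2\eta)w_t^\circ(X_t^S)/B$. Since $\Phi_1=1$,

$$0\le\Phi_{m+1}\le1+\lambda\sum_tY_t. \tag{14}$$

Let $W=m^{-1}\sum_t\mathbb E_Sw_t^\circ$ and $D=\sum_t(Y_t-\mathbb E_tY_t)$, where $\mathbb E_t$ conditions on the steps before $t$. Using $m=Bn$ and $1/(\lambda n)\le\eta$ in (14), we obtain

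$$(1-2\eta)W\le1+3\eta+D/n.$$

In particular, $(1-2\eta)\mathbb EW\le1+3\eta$. Martingale differences are orthogonal and $0\le w_t^\circ/B\le1$, so

$$\mathbb ED^2\le\sum_t\mathbb EY_t^2\le(1+2\eta)^2n+(1-2\eta)^2n\,\mathbb EW\le4n.$$

Consequently,

$$\mathbb E(W-1)_+\le\frac{5\eta+2/\sqrt n}{1-2\eta}\le8\eta.$$

Since $\mathbb E_S\bar w\le W+\mathbb E_S\underline w$, this proves (12).

Next, (14) gives $\mathbb E\Phi_{m+1}\le1+\lambda(1+2\eta)n\le n+1$. The largest eigenvalue of $\lambda\sum_tG_t$ is at most $\log(N\Phi_{m+1})$. Jensen's inequality therefore yields

$$\sum_t\mathbb E\operatorname{tr}(CG_t)\le\lambda^{-1}\log(N(n+1))\operatorname{tr}C. \tag{15}$$

Because $\operatorname{tr}(CH_t)\ge0$ everywhere, (1) implies

$$\begin{aligned}B\,\mathbb E_t\operatorname{tr}(CG_t)&=\mathbb E_{P_\varepsilon}\operatorname{tr}(CH_t)-\mathbb E_S[w_t\operatorname{tr}(CH_t)]\\&\ge\mathbb E_S[(v-w_t)\operatorname{tr}(CH_t)]\\&\ge\mathbb E_S[(v-w_t)\operatorname{tr}(CH(\cdot,w_t))].\end{aligned}$$

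For the last inequality, note that $H$ is scaled down only where $w_t=B$, and there $v-w_t\le0$. Averaging over $t$ and applying (15) proves (13). □

**Lemma B.2.** *In every stage $l$,*

$$\mathbb E(\mathbb E_Sw^{(l)}-1)_+\le9\eta. \tag{16}$$

*Moreover, there is a vector $b_l$, determined by $v$ and $\widehat\Sigma$, such that $v=b_l^\top u$ holds $P_S$-almost surely on $\{\underline w<B\}$, and*

$$\mathbb E\|b_l\|^2=\alpha\,\mathbb E\,\mathbb E_T[v/w^{(l-1)}]. \tag{17}$$

*Proof.* Write $v=\beta^\top\phi$ and set $b_l=\widehat\Sigma^{1/2}\beta$. If $\underline w(x)<B$, then $\phi(x)$ lies in the range of $\widehat\Sigma$, so $b_l^\top u(x)=\beta^\top\phi(x)$. Also,

$$\|b_l\|^2=\frac1m\sum_i\frac{v(X_i)^2}{w^{(l-1)}(X_i)},$$

and taking expectations gives (17).

We prove (16) by induction, using the leave-one-out leverage argument of Cohen et al. (2015). We may assume $\mathbb E\,\mathbb E_Sw^{(l-1)}\le2$, since this holds for $l=1$ and otherwise follows from (16) at the previous stage.

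Let $X$ be a further independent source point. Put $\psi=\phi/\sqrt{w^{(l-1)}}$ and $a=\sigma(X)^2/w^{(l-1)}(X)$. The leverage of $\psi(X)$ among $\psi(X_1),\dots,\psi(X_m),\psi(X)$ is

$$\psi(X)^\top\big(m\widehat\Sigma+\psi(X)\psi(X)^\top\big)^+\psi(X)=\frac a{m+a},$$

with value one when $a=\infty$. The $m+1$ leverages are exchangeable and sum to at most $M$. Hence $\mathbb E[a/(m+a)]\le M/m$, and so

$$\mathbb P(a>m)\le2M/m,\qquad\mathbb E[a\mathbf 1\{a\le m\}]\le2M.$$

Cauchy–Schwarz now gives $\mathbb E[\sigma(X)\mathbf 1\{a\le m\}]\le2\sqrt M$. By (11),

$$\mathbb E\,\mathbb E_S\underline w\le\frac{3\eta}4+\frac{2MB}m\le\eta.$$

Applying (12) conditionally on the inputs of the routine proves (16). □

For the calibration run of stage $l$, let $\mathcal F_l$ denote all earlier data, including $\widehat\Sigma$. For an expression $F(w)$ that may also depend on $x$, write

$$\mathcal A_l[F(w)]=\frac1m\sum_{t=1}^m\mathbb E\big[\mathbb E_SF(w_t)\mid\mathcal F_l\big].$$

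Since $\eta/4\le w_t\le B$ and $r\le B$, all averages used below are finite.

**Lemma B.3.** *For every polynomial $p(y)=\sum_{i=0}^ja_iy^i$,*

$$\mathcal A_l\big[(v-w)\,p(v/w)^2\big]\le\eta^s\sum_{i=0}^ja_i^2\|b_l\|^{2i}.$$

*Proof.* Define

$$c=\sum_{i=0}^ja_i\,(0,b_l)^{\otimes i}\otimes(1,0)^{\otimes(j-i)}.$$

The summands are orthogonal, so $\|c\|^2=\sum_ia_i^2\|b_l\|^{2i}$. Where $\underline w<B$, Lemma B.2 gives $c^\top\Psi(x,w)=p(v(x)/w)$. Elsewhere, $H=0$ and $v-w_t=v-B\le0$. In both cases,

$$(v-w_t)\,p(v/w_t)^2\le(v-w_t)\,c^\top H(\cdot,w_t)\,c.$$

Apply (13) conditionally on $\mathcal F_l$ with $C=cc^\top$, and use (11). □

**Lemma B.4.** *Let $\chi_l=\mathbb E\|v/w^{(l)}\|_{L^s(P_T)}$. Then $\mathbb E\|b_L\|^2\le2$ and $\chi_L\le1+2\eta$.*

*Proof.* Put $y=v/w$ and $\mu=\mathcal A_l[ry^s]^{1/s}$. The functional $\mathcal A_l[r\,\cdot\,]$ is an expectation under a probability measure, so $\mathcal A_l[ry^{s-1}]\le\mu^{s-1}$. Also, $(v-w)y^s=\alpha r(y^s-y^{s-1})$. Lemma B.3 with $p(y)=y^j$ therefore gives

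$$\alpha\,\mu^{s-1}(\mu-1)\le\eta^s\|b_l\|^s.$$

Since $(\mu-1)_+^s\le\mu^{s-1}(\mu-1)_+$ and $s\ge2$, it follows that $\mu\le1+\eta\|b_l\|/\sqrt\alpha$.

Convexity of $w\mapsto w^{-s}$ gives $\mathbb E[\mathbb E_T(v/w^{(l)})^s\mid\mathcal F_l]\le\mu^s$. Hence $\chi_l\le\mathbb E\mu$ by Jensen's inequality. By (17), $\mathbb E\|b_l\|^2\le\alpha\chi_{l-1}$. Thus

$$\chi_l\le1+\eta\sqrt{\chi_{l-1}}\le\max\{2,\sqrt{\chi_{l-1}}\}.$$

Starting from $\chi_0\le B$, we obtain $\chi_l\le\max\{2,B^{2^{-l}}\}$. The choice of $L$ gives $\chi_{L-1}\le2$, and both claims follow. □

### B.2 Proof of the Main Theorem

*Proof of Theorem 3.1.* Write $Z=\mathbb E_S\widehat w$ and $\mathcal A=\mathcal A_L$.

**Rényi divergence.** By definition,

$$D_k(P_T\|\widehat P)=\log\frac1\alpha+\log Z+\log\|v/\widehat w\|_{L^s(P_T)}.$$

By (16) and Lemma B.4, its expectation is at most $\log(1/\alpha)+11\eta$.

**Total variation.** We have

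$$\mathrm{TV}(P_T,\widehat P)=\mathbb E_S(r-\widehat w/Z)_+\le\mathbb E_S(r-\widehat w)_++(Z-1)_+.$$

Let $\Delta=\mathcal A[(r-w)_+]$, so that $\Delta\le1$. Convexity and (16) give

$$\mathbb E\,\mathrm{TV}(P_T,\widehat P)\le\mathbb E\Delta+9\eta. \tag{18}$$

Lemma B.3 and the coefficient bound in Proposition 2.1 give

$$\mathcal A[(v-w)p_k(v/w)^2]\le\zeta:=\big(9\eta\max\{1,\|b_L\|\}\big)^s.$$

Since $\min\{1,a^s\}\le a$ for $a\ge0$, Lemma B.4 yields $\mathbb E\min\{1,\zeta\}\le9\sqrt3\,\eta\le16\eta$.

If $\varepsilon\ge\varepsilon_k$, averaging (3) gives $\Delta\le\varepsilon+\min\{1,\zeta\}$. The right-hand side of (18) is then at most $\varepsilon+25\eta$. If $\varepsilon<\varepsilon_k$, then $P_\varepsilon$ is also a contamination of $P_T$ at level $\varepsilon_k$. The procedure does not use $\varepsilon$, so the same bound holds with $\varepsilon_k$.

For (7), put $z=\mathbb E[(Z-1)_+\mid\mathcal F_L]$, so that $\mathcal A[w]\le1+z$. Averaging (4) gives

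$$\mathcal A[(v-w)_+^2/w]\le\frac6{k^2}(\varepsilon+z+\zeta).$$

Let $\rho=\min\{1,z+\zeta\}$, so that $\mathbb E\rho\le25\eta$. If $\rho<1$, Cauchy–Schwarz and $k\ge3$ give

$$\mathcal A[(v-w)_+]\le\frac{\sqrt{6(1+\rho)(\varepsilon+\rho)}}k\le\frac{\sqrt{6(\varepsilon+3\rho)}}k\le\frac{\sqrt{6\varepsilon}}k+\sqrt{2\rho}.$$

The final bound also holds if $\rho=1$, because the left-hand side is at most one. Since $\Delta\le\varepsilon+\mathcal A[(v-w)_+]$, the right-hand side of (18) is at most

$$\varepsilon+\sqrt{6\varepsilon}/k+\sqrt{50\eta}+9\eta.$$

**Sample size and running time.** The number of target points requested is binomial with mean $Ln$. By Chernoff's bound, it exceeds $2Ln$ with probability at most $e^{-Ln/3}\le2^{-L}\eta$. The fallback $\widehat w\equiv1$ has total variation error at most one and Rényi error at most $\log B\le2^L$. Both losses are nonnegative, so imposing the budget adds at most $\eta$ to each expectation. As $\eta\le1/16$, this proves (6)–(8).

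There are $Lm$ steps, each on matrices of order $(M+1)^j$. Where $H\ne0$, the quantity $\operatorname{tr}(A_tH(x,w))$ is a polynomial of degree at most $2j$ in $1/w$, so Step 2 is a univariate root problem. One evaluation of $w^{(l)}$ requires $m$ such problems. Taking the smallest $n$ that satisfies (5) gives the stated operation count. □

## C Proof of Proposition 3.1

*Proof.* Let $P_S$ be uniform on $\{1,\dots,M\}$, with the point indicators as dictionary. Let $P_T$ be uniform on a uniformly random subset $A$ of size $\lceil\alpha M\rceil$. Then $r\le1/\alpha$ and $\alpha P_T\le P_S$, so we may choose $Q$ to make $P_\varepsilon=P_S$. The data are then independent of $A$, which gives $\mathbb E\widehat P(A)\le\alpha+1/M$. The claims follow from $\mathrm{TV}(P_T,\widehat P)\ge1-\widehat P(A)$, from $D_k(P_T\|\widehat P)\ge-\log\widehat P(A)$, and from Jensen's inequality. □

## D Proof of Theorem 4.1

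*Proof.* We use the polynomial designs of Nisan & Wigderson (1994). Put

$$s=k-1,\qquad a=\frac{\varepsilon}{2s},\qquad h=\lceil n_T/q^{s-1}\rceil\le q.$$

Let $\mathcal X$ be the set of polynomials over $\mathbb F_q$ of degree at most $s$ whose coefficient of degree $s$ lies in a fixed set of size $h$. Then $|\mathcal X|=hq^s$. Let $P_S$ be uniform on $\mathcal X$, and define

$$\phi_{t,y}(g)=1-a+aq\,\mathbf 1\{g(t)=y\},\qquad(t,y)\in\mathbb F_q^2.$$

The constant coefficient of $g$ is uniform and independent of the others, so $\mathbb E_S\phi_{t,y}=1$. For $f\in\mathcal X$, let the clean target $P_{T,f}$ have ratio

$$r_f(g)=\frac1q\sum_{t\in\mathbb F_q}\phi_{t,f(t)}(g)=1-a+a\,\#\{t:f(t)=g(t)\}\le q.$$

Put $\pi=aq/|\mathcal X|$, so that $\pi\le a/n_T$. Let $P_f=(1-\pi)P_S+\pi\delta_f$, where $\delta_f$ is the point mass at $f$. We claim that $P_f\ge\alpha P_{T,f}$. If $g\ne f$, the two polynomials agree at no more than $s$ points, and

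$$\alpha r_f(g)\le(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/2\le1-\pi.$$

At $g=f$, the density of $P_f$ with respect to $P_S$ is $1-\pi+aq\ge r_f(f)$. This proves the claim, so $P_f$ has the form (1).

We also have

$$P_f^{\otimes n_T}\ge(1-\pi)^{n_T}P_S^{\otimes n_T}\ge\tfrac12P_S^{\otimes n_T}.$$

Since $D_k\ge0$, the risk of any estimator, averaged over $f$, is therefore at least

$$\frac12\inf_{\widehat P}\frac1{|\mathcal X|}\sum_fD_k(P_{T,f}\|\widehat P).$$

Now $P_{T,f}(\{f\})\ge\pi$. Keeping only this point in the definition of $D_k$ gives

$$D_k(P_{T,f}\|\widehat P)\ge\frac1s\log\frac{\pi^k}{\widehat P(\{f\})^s}.$$

By Jensen's inequality, the average of $-\log\widehat P(\{f\})$ is at least $\log|\mathcal X|$. The average risk is thus at least

$$\frac1{2s}\log\big(\pi^k|\mathcal X|^s\big)=\frac1{2s}\log\frac{a^kq}h\ge\frac1{2s}\log\frac{a^kq^s}{n_T+q^{s-1}},$$

as claimed. □

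## E Proof of Theorem 4.2

*Proof.* **Construction.** Put $\gamma=K^{-3/2}$ and $J=\lceil1/\gamma\rceil$, so that $2KJ\varepsilon\le1$. For an integer $d$, let $P_S$ be uniform on pairs $(x,y)\in\{\pm1\}^{K\times d}\times\{1,\dots,J\}$. The dictionary consists of the indicators

$$\mathbf 1\{y=y',\ x_{a,i}x_{a',i'}=e\},\qquad a<a',\quad e\in\{\pm1\},$$

over all $y',i,i'$. Thus $M=JK(K-1)d^2$.

A parameter $\theta=(I,\omega,y_0)$ consists of $I\in\{1,\dots,d\}^K$, $\omega\in\{\pm1\}^K$, and $y_0\in\{1,\dots,J\}$. Define

$$z_a=\omega_ax_{a,I_a},\qquad S=\sum_az_a,\qquad\chi=\prod_az_a,\qquad U=J\,\mathbf 1\{y=y_0\}\,\frac{S^2-4}{K-4}.$$

Then $\mathbb E_SU=1$ and $-J\le U\le2KJ\le1/\varepsilon$. Let $r_\theta=(1-\varepsilon U)/\alpha$. This is a density ratio bounded by two. The identity

$$S^2=K^2-4\,\#\{a<a':z_a\ne z_{a'}\}$$

writes $r_\theta$ as a nonnegative combination of dictionary elements and of the indicators $\mathbf 1\{y=y'\}$. Each of the latter is a sum of two dictionary elements.

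Since $S$ is even, $U$ is negative only when $S=0$. In that case $\chi=1$, because $K/2$ is even. Hence $U(1-\chi)\ge0$. Moreover, $\mathbb E_S[U\chi]=0$, so $U(1-\chi)$ is the density of a probability measure $Q_\theta$. With this contamination,

$$\frac{\mathrm dP_\varepsilon}{\mathrm dP_S}=1-\varepsilon U\chi.$$

**Each query exposes few parameters.** Let $W_I\subset L^2(P_S)$ be spanned by the functions $\mathbf 1\{y=y'\}\prod_{a\in A}x_{a,I_a}$ with $|A|\in\{K-2,K\}$, and let $\Pi_I$ be the orthogonal projection onto $W_I$. We have $\varepsilon U\chi\in W_I$ and $|\varepsilon U\chi|\le1$. Therefore every query $g$ satisfies

$$|\mathbb E_{P_\varepsilon}g-\mathbb E_Sg|\le\|\Pi_Ig\|_2.$$

Distinct spanning functions are orthogonal, and each occurs for at most $d^2$ values of $I$. Thus $\sum_I\|\Pi_Ig\|_2^2\le d^2$. Say that $g$ *exposes* $I$ if $\|\Pi_Ig\|_2>\tau$. One query exposes at most $d^2/\tau^2$ values of $I$.

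Let the oracle answer $\mathbb E_Sg$ whenever this answer is valid, and $\mathbb E_{P_\varepsilon}g$ otherwise. Suppose that $N_q/\tau^2\le\gamma d^{K-2}/2$. Fix the internal randomness of the estimator, and let $\widehat P_0$ be its output when every answer is $\mathbb E_Sg$. The queries in that run expose at most a fraction $\gamma/2$ of all $I$. For every other $I$, the estimator outputs $\widehat P_0$, whatever the values of $\omega$ and $y_0$.

**A fixed output has excess bias.** Fix such an $I$. Let $E_\theta=\{y=y_0,\ S\ne0\}$ and $\pi=P_S(E_\theta)\le\gamma$. Every point $(x,y)$ belongs to $E_\theta$ for a fraction $\pi$ of the pairs $(\omega,y_0)$. The average of $\widehat P_0(E_\theta)$ over these pairs is therefore $\pi$. On the other hand, $2^{-K}\binom K{K/2}\ge1/\sqrt{2K}$ gives

$$\mathbb E_S[U\mathbf 1_{E_\theta}]=1+\frac4{K-4}P_S(S=0)\ge1+2.8\gamma.$$

The average total variation error for this $I$ is consequently at least

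$$\pi-P_T(E_\theta)=\frac\varepsilon\alpha\big(\mathbb E_S[U\mathbf 1_{E_\theta}]-\pi\big)\ge\varepsilon(1+1.8\gamma).$$

Averaging over $I$ and the internal randomness gives risk at least

$$\varepsilon(1-\gamma/2)(1+1.8\gamma)\ge\varepsilon(1+\gamma),$$

which contradicts the assumed guarantee. Hence $N_q/\tau^2>\gamma d^{K-2}/2=c_KM^{K/2-1}$. □

**Remark E.1.** This family is statistically easy. Let $h(t)=\min\{1,(t-\alpha)_+/\varepsilon\}$. Checking the ranges $t\le\alpha$, $\alpha\le t\le1$, and $t\ge1$ shows that (3) holds with $h$ in place of $p_k^2$, for every $\varepsilon>0$. Run the calibration routine once with $B=2$, $\underline w\equiv\eta$, and $H(\cdot,w)=\operatorname{diag}\big(h(\alpha r_\theta/w)\big)_\theta$. Here $R=1$ and $N=J(2d)^K$. For $n\ge\eta^{-2}$, Lemma B.1 and the argument for (18) bound the expected total variation error by

$$\varepsilon+9\eta+\frac{\log(N(n+1))}{\eta n}.$$

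This is below $\varepsilon(1+\gamma)$ with $O_{K,\varepsilon}(\log M)$ observations.
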